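# A Short Proof of the Sample Compression Bound for Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continual Pick-to-Learn algorithm (CoP2L) of Comeau, Bazinet, Germain and Subakan comes with a bound on the true risk of all tasks at once. The existing proof passes through Hoeffding's inequality, a test-set bound derived from it, and a theorem on pairs of compression sets. We prove the same bound, with the same constants, by one chain of elementary inequalities and one sum. We also reconstruct the output of CoP2L by rerunning the algorithm with the unused datapoints masked. This requires a single compression set and no record of buffer evictions, and the resulting certificate is at least as tight.

## 1 INTRODUCTION

A continual learner keeps changing its predictor after most of the data of an earlier task has been discarded. It is therefore useful to know how well the final predictor still performs on that task. Comeau et al. (2025) answer this question with sample compression. Their main result, Theorem 3.1 of their paper, bounds the true risk on each task by a quantity computed from the training data.

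Their proof is built in layers. Hoeffding's tail inequality is inverted into a confidence bound, which is extended to two compression sets and then to several tasks. These layers can be skipped. Whenever one instance of the bound fails, an explicit nonnegative variable of mean one exceeds the exponential of the complexity term. Markov's inequality and a count then finish the proof.

This note makes two contributions.

(1) We give a short, self-contained proof of the full theorem, for all losses in $[0,1]$ and all reconstruction functions. Its tools are the weighted arithmetic–geometric mean (AM–GM) inequality, Markov's inequality and the union bound.

(2) We shorten the argument that connects the bound to the predictor CoP2L actually returns. A masked rerun of CoP2L replaces the dedicated compression and reconstruction algorithms. The proof in (1) does not depend on this part.

### 1.1 Related Work

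**Sample compression.** Conditioning on a compression set and summing over its possible positions goes back to Littlestone and Warmuth (1986); see also Langford (2005). We keep this principle, along with the weights $\zeta$ used by Marchand and Sokolova (2005). Bazinet et al. (2025) treat real-valued losses, with an extra factor $2\sqrt m$ for $m$ held-out points. Comeau et al. (2025) remove that factor using the test-set bound of Foong et al. (2022). Theirs is the only earlier proof of the continual learning theorem that we know.

**Concentration inequalities.** The tail estimate behind these results is due to Hoeffding (1963), and our use of AM–GM is a form of his convexity step. For binary variables, Mulzer (2018, Section 3.4) presents a calculus-free proof by a likelihood ratio, crediting discussions with Devroye, Lugosi and Morin; see also Chen (2013). Our mean-one variable is the multilinear extension of that ratio.

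The same variable is the wealth of a constant bet in the sense of Waudby-Smith and Ramdas (2024). Orabona and Jun (2021, Proposition 1) compare the best such wealth with the binary KL divergence, and Ming et al. (2026) control it using demi-supermartingales. Here a single fixed bet suffices. We claim no new concentration inequality, only a more direct route to the theorem.

**Reconstruction.** That Pick-to-Learn is unchanged when unpicked points are deleted is the observation of Paccagnan et al. (2023). Conditioning on an algorithm's internal randomness is also a known device (e.g., Sefidgaran et al., 2022). We combine the two to handle the replay buffer.

## 2 BACKGROUND

**Continual learning.** Let $\mathcal D_1,\dots,\mathcal D_T$ be distributions on $\mathcal X\times\mathcal Y$. If they are drawn from a meta-distribution, we condition on them. The datasets $S_t=((\mathbf x_{t,k},y_{t,k}))_{k=1}^{n_t}\sim\mathcal D_t^{n_t}$ are independent. For a loss $\ell:\Theta\times\mathcal X\times\mathcal Y\to[0,1]$ and a nonempty set $H\subseteq[n_t]=\{1,\dots,n_t\}$, write

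$$
\mathcal L_{\mathcal D_t}(\theta)=\mathbb E_{(\mathbf x,y)\sim\mathcal D_t}\,\ell(\theta,\mathbf x,y),
\qquad
\widehat{\mathcal L}^{\,H}_{S_t}(\theta)=\frac1{|H|}\sum_{k\in H}\ell(\theta,\mathbf x_{t,k},y_{t,k}).
$$

All maps are assumed measurable.

**Sample compression theory.** With $0\ln0=0$ and $0^0=1$, let

$$
\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},
\qquad
\mathrm{kl}^{-1}(q,c)=\sup\{p\in[0,1]:\mathrm{kl}(q,p)\le c\}.
$$

Let $\zeta(k)=\frac6{\pi^2}(k+1)^{-2}$, so that $\sum_{k\ge0}\zeta(k)=1$.

For task $t$, a predictor is described by two index sets $\mathbf i,\mathbf j\subseteq[n_t]$ and a message

$$
\mu=(\mu_1,\mu_2)\in\mathscr M(\mathbf j)=\{2,\dots,T\}^{|\mathbf j|}\times\{0,1,2,\dots\}^T .
$$

This contains the message set of Comeau et al., in which the entries of $\mu_2$ are positive and bounded. As in their Appendix C, the sets $\mathbf i$ and $\mathbf j$ are disjoint. We also take $|\mathbf i|+|\mathbf j|<n_t$, since otherwise the empirical loss in the bound is undefined.

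Write $S_t^{\mathbf i}$ for the subsample indexed by $\mathbf i$. The reconstructed parameters are

$$
\theta^{(t)}_{\mathbf i,\mathbf j,\mu}
=\mathscr R_{1:T}\big(S_t^{\mathbf i},S_t^{\mathbf j},\mu\mid S_1,\dots,S_{t-1},S_{t+1},\dots,S_T\big).
$$

Comeau et al. take $\mathscr R_{1:T}$ from their Algorithm 5. We allow any deterministic function of the displayed arguments.

**Continual Pick-to-Learn.** At task $s$, CoP2L works on the pool formed by $S_s$ and a buffer of earlier datapoints. It starts from $\theta_{s-1}$ and an empty set $C$. Each step moves into $C$ the remaining pool element of largest weighted loss, then updates the parameters using $C$. The weight depends only on whether the point comes from the buffer.

A data-dependent rule then selects the checkpoint $(\theta_s,C_s)$ reached after $K_s\ge0$ steps, and later steps are discarded. The next buffer is sampled at random from the old buffer and from $S_s\setminus C_s$. We identify datapoints by their indices $(s,k)$ and break ties by a fixed order on indices.

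## 3 A DIRECT ROUTE TO THE CONTINUAL LEARNING BOUND

**Generalization bound.** The following is the main theorem of Comeau et al.

**Theorem 3.1** (Comeau et al., 2025). *Let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S_1,\dots,S_T$, simultaneously for all $t\in[T]$ and all $\mathbf i,\mathbf j,\mu$ as in Section 2,*

$$
\mathcal L_{\mathcal D_t}\big(\theta^{(t)}_{\mathbf i,\mathbf j,\mu}\big)
\le
\mathrm{kl}^{-1}\!\left(
\widehat{\mathcal L}^{\,\mathbf i^c\cap\mathbf j^c}_{S_t}\big(\theta^{(t)}_{\mathbf i,\mathbf j,\mu}\big),\
\frac{\epsilon(\mathbf i,\mathbf j,\mu)}{n_t-|\mathbf i|-|\mathbf j|}\right),
\tag{1}
$$

*where*

$$
\epsilon(\mathbf i,\mathbf j,\mu)=\ln\left[\frac T\delta\binom{n_t}{|\mathbf i|}\binom{n_t-|\mathbf i|}{|\mathbf j|}
\frac{(T-1)^{|\mathbf j|}}{\zeta(|\mathbf i|)\,\zeta(|\mathbf j|)}\prod_{s=1}^T\frac1{\zeta(\mu_2^s)}\right].
$$

Appendix A contains the proof. The idea is that, although the certificate must be computable from the data, the variable used to justify it may depend on the unknown risk $p$. We can therefore tune that variable in advance to the borderline empirical loss $a$ below which (1) fails. Given held-out losses $X_k$, the product

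$$
\prod_k\left(\frac ap\,X_k+\frac{1-a}{1-p}\,(1-X_k)\right)
$$

has mean one, and it is at least $e^{\epsilon}$ whenever (1) fails.

**Compression and reconstruction scheme.** Applying a compression bound to the output $\theta_T$ of CoP2L takes a separate argument, because the points picked at later tasks depend on $S_t$. Comeau et al. use $\mathbf j$ and $\mu_1$ to record which points leave the buffer and when, and $\mu_2$ to record $K_1,\dots,K_T$.

The eviction record can be dropped. Random sampling needs only the indices of the datapoints, so it can be repeated without seeing their values. Let

$$
I_t=\{k:(t,k)\in C_t\cup\dots\cup C_T\}
$$

index the points of task $t$ picked in some retained step.

**Theorem 3.2.** *Let $\delta\in(0,1]$. With probability at least $1-\delta$ over the data and the randomness of CoP2L, for all $t\in[T]$ and all $I$ with $I_t\subseteq I\subsetneq[n_t]$,*

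$$
\mathcal L_{\mathcal D_t}(\theta_T)\le
\mathrm{kl}^{-1}\!\left(\widehat{\mathcal L}^{\,I^c}_{S_t}(\theta_T),\ \frac{\epsilon_t'(I,K)}{n_t-|I|}\right),
$$

*where*

$$
\epsilon_t'(I,K)=\ln\left[\frac T\delta\binom{n_t}{|I|}\frac1{\zeta(|I|)}\prod_{s=t}^T\frac1{\zeta(K_s)}\right].
$$

*Moreover, if $I=\mathbf i\cup\mathbf j$ and $\mu_2=(K_1,\dots,K_T)$, then $\epsilon'_t(I,K)\le\epsilon(\mathbf i,\mathbf j,\mu)$.*

Appendix B contains the proof. The two sets returned for task $t$ by the compression function of Comeau et al. (their Algorithm 4) together contain $I_t$. Theorem 3.2 therefore implies the certificate they compute for $\theta_T$.

Theorem 3.2 concerns random buffer sampling, as in their Algorithm 3. It does not cover variants whose sampler inspects the datapoints. Theorem 3.1 makes no assumption about the sampler.

## 4 COMPARISON OF THE PROOFS

The table compares the two proofs of Theorem 3.1, including the results that the earlier one imports.

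| Stage | Earlier proof | Appendix A |
|---|---|---|
| Tail estimate | An exponential moment with a free parameter, minimized by calculus, then reflected to the lower tail (Mulzer, Theorem 5.1; Foong et al., Section 2) | The chain (2), with nothing to optimize |
| Passage to $\mathrm{kl}^{-1}$ | A second inverse of kl, a truncated kl, and two equivalences based on monotonicity (Foong et al., Section 3) | The maximum of a compact set |
| Compression sets | An intermediate theorem with three priors, one of them conditional (Comeau et al., Theorem C.2) | One conditioning and one sum |
| Several tasks | A second conditioning and a further union bound (Comeau et al., Appendix D) | Included in the previous row |

## 5 CONCLUSION

The continual learning bound of Comeau et al. follows from Markov's inequality applied to a product of affine functions of the held-out losses. The argument uses only that each candidate predictor ignores the points on which it is evaluated. For CoP2L, masking those points gives this property directly, so the second compression set and the eviction message are unnecessary.

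## A Proof of Theorem 3.1

**Step 1: one instance of (1) fails with probability at most $e^{-\epsilon}$.** Fix $(t,\mathbf i,\mathbf j,\mu)$. Put $H=\mathbf i^c\cap\mathbf j^c$, $m=|H|$ and $\epsilon=\epsilon(\mathbf i,\mathbf j,\mu)\ge0$.

Condition on all datapoints except those of $S_t^H$. This fixes $\theta=\theta^{(t)}_{\mathbf i,\mathbf j,\mu}$ and $p=\mathcal L_{\mathcal D_t}(\theta)$. The losses $X_k=\ell(\theta,\mathbf x_{t,k},y_{t,k})$, $k\in H$, are then independent, lie in $[0,1]$ and have mean $p$. Let $q$ be their average.

If (1) fails, then $p>\mathrm{kl}^{-1}(q,\epsilon/m)\ge q$. By the definition of $\mathrm{kl}^{-1}$, the average $q$ then belongs to

$$
F=\{b\in[0,p]:\ m\,\mathrm{kl}(b,p)\ge\epsilon\}.
$$

Failure has probability zero if $F$ is empty. The same holds if $p\in\{0,1\}$, since then $q=p$ almost surely. Otherwise $F$ is compact, by continuity of $\mathrm{kl}(\cdot,p)$, and we set

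$$
a=\max F,\qquad u=\frac ap\le1,\qquad v=\frac{1-a}{1-p}\ge1 .
$$

These numbers are fixed by the conditioning. On failure we have $q\le a$, and so

$$
e^{\epsilon}\le e^{m\,\mathrm{kl}(a,p)}
=\big(u^av^{1-a}\big)^m
\le\big(u^qv^{1-q}\big)^m
=\prod_{k\in H}u^{X_k}v^{1-X_k}
\le\prod_{k\in H}\big(uX_k+v(1-X_k)\big),
\tag{2}
$$

where the last step is the weighted AM–GM inequality.

The factors on the right are nonnegative and independent, and each has mean $up+v(1-p)=1$. Their product thus has mean one. By Markov's inequality, failure has conditional probability at most $e^{-\epsilon}$, and hence probability at most $e^{-\epsilon}$.

**Step 2: these probabilities sum to at most $\delta$.** For a given task $t$ and given sizes $|\mathbf i|=r$, $|\mathbf j|=r'$, there are $\binom{n_t}{r}\binom{n_t-r}{r'}(T-1)^{r'}$ triples $(\mathbf i,\mathbf j,\mu_1)$. This count cancels the same factor in $e^{\epsilon}$. Summing over $t$, the two sizes and the $T$ entries of $\mu_2$ gives

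$$
\sum_{t,\mathbf i,\mathbf j,\mu}e^{-\epsilon(\mathbf i,\mathbf j,\mu)}
\le\sum_{t=1}^T\frac\delta T\Big(\sum_{k\ge0}\zeta(k)\Big)^{T+2}=\delta .
$$

The union bound completes the proof. ∎

## B Proof of Theorem 3.2

**Reconstruction function.** Draw all the randomness of CoP2L in advance, independently of the data. This seed consists of $\theta_0$, a separate component for each update step of each task, and a separate component for each buffer draw. Buffer draws act on lists of indices. These choices do not change the law of the algorithm.

Fix $t$, a set $I\subsetneq[n_t]$ and nonnegative integers $\kappa=(\kappa_t,\dots,\kappa_T)$. Call the index $(t,k)$ *masked* if $k\notin I$. Let $\rho_{t,I,\kappa}$ be the output of CoP2L, run with the same seed and with two changes at each task $s\ge t$:

- It performs exactly $\kappa_s$ steps and keeps the last checkpoint, without evaluating any stopping rule.
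- It skips masked indices when searching for the largest weighted loss. A step with no candidate does nothing.

Masked indices stay in the lists handed to the buffer sampler, but their datapoints are never read. Hence $\rho_{t,I,\kappa}$ is a function of the seed, $S_t^I$ and the other datasets.

**The masked run returns $\theta_T$.** Suppose that $I\supseteq I_t$ and $\kappa_s=K_s$ for all $s\ge t$. The original and masked runs agree before task $t$. Assume that, before some retained step of a task $s\ge t$, they have the same parameters, the same set $C$ and the same buffer indices.

The index picked by the original run lies in $C_s$, so it is not masked. The first maximizer in a set is also the first maximizer in any subset containing it. Both runs therefore pick the same point and make the same update. The same reasoning applies when each step picks a block of highest-ranked points.

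After $K_s$ steps, both runs give the sampler the same lists and the same seed, so their next buffers agree. By induction, $\rho_{t,I,\kappa}=\theta_T$.

**The bound.** For each fixed $(t,I,\kappa)$, apply Step 1 of Appendix A with $\theta=\rho_{t,I,\kappa}$, $H=I^c$ and $\epsilon=\epsilon_t'(I,\kappa)$, conditioning on the seed as well. The failure probabilities sum to at most

$$
\sum_{t,I,\kappa}e^{-\epsilon'_t(I,\kappa)}
\le\sum_{t=1}^T\frac\delta T\Big(\sum_{k\ge0}\zeta(k)\Big)^{T-t+2}=\delta .
$$

Outside an event of probability at most $\delta$, the bound thus holds for every masked run, including those that return $\theta_T$.

**Comparison of the complexity terms.** Let $I=\mathbf i\cup\mathbf j$, with $|\mathbf i|=r$ and $|\mathbf j|=r'$. We have

$$
\binom{n_t}{r+r'}\le\binom{n_t}{r+r'}\binom{r+r'}{r}=\binom{n_t}{r}\binom{n_t-r}{r'} .
$$

Also $\zeta(r+r')\ge\zeta(r)\zeta(r')$, because $r+r'+1\le(r+1)(r'+1)$ and $6/\pi^2<1$. The factors that appear only in $e^{\epsilon(\mathbf i,\mathbf j,\mu)}$ are $(T-1)^{r'}$ and $1/\zeta(K_s)$ for $s<t$. Each is at least one, since $r'=0$ when $T=1$. Hence $\epsilon'_t(I,K)\le\epsilon(\mathbf i,\mathbf j,\mu)$. ∎
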